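# SHARP BOUNDS FOR FARKAS' THEOREM WITH SEVERAL MULTIPLIERS AND A SYMMETRIC SET OF RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inclusion $C\subseteq T(z)$, $z\in S$. Here $T$ is a closed convex process from a reflexive Banach space into $\mathbb R^d$, $S$ is a closed convex cone, and $C=-C$ is compact and convex. A Farkas condition with $m\ge2$ multipliers determines the least norm of a solution up to a factor $\kappa(m,d)$. We prove that the best factor is exactly $2d/m$ for $m\le2\lfloor\sqrt d\rfloor$. When $d$ is a power of 4, polyhedral examples show that this formula fails for every larger $m$. Along these dimensions the best factor then stays asymptotic to $\sqrt d$ as long as $m=o(d^{3/2})$. It is asymptotic to $\sqrt d/(1+\tau)$ when $m\sim\tau d^{3/2}$ with $0<\tau\le\sqrt2-1$. Applications concern constrained controllability and 1-summing norms.

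## 1. INTRODUCTION

Farkas' theorem decides whether a linear equation has a nonnegative solution by examining one multiplier at a time. For general cones it requires the image of the cone to be closed. Lasserre [11] removed this requirement by inserting a bound $\delta$ on the solution into the dual condition; see [13] for recent work in this direction. Phat [12, Corollary 3.2] carried the idea over to closed convex processes. In finite dimensions, $b\in T(z)$ has a solution in a closed convex cone $S$ if and only if, for some $\delta>0$,

$$(T^*(y)+\lambda B^*)\cap S^*\ne\emptyset,\ \ \lambda\ge0\quad\Longrightarrow\quad\langle y,b\rangle+\lambda\delta\ge0, \tag{1}$$

where $B^*$ is the dual unit ball.

The introduction of [12] describes a stronger problem: given a second process $F$ and a cone $K$, find for each $x\in K$ a single $z\in S$ with $F(x)\subseteq T(z)$. The theorems of [12] concern the range inclusion $F(K)\subseteq T(S)$, in which different points of $F(x)$ may use different $z$. We ask how far (1) can be extended to the stronger problem, that is, to

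$$C\subseteq T(z),\qquad z\in S, \tag{2}$$

for a compact set $C\subset\mathbb R^d$. With $m$ multipliers, the analogue of (1) is

$$\Big(\sum_{i=1}^mT^*(y_i)+\lambda B^*\Big)\cap S^*\ne\emptyset,\ \ \lambda\ge0\quad\Longrightarrow\quad\sum_{i=1}^m\min_{b\in C}\langle y_i,b\rangle+\lambda\delta\ge0. \tag{3}$$

For general convex $C$, no fixed number of multipliers suffices, even when $d=3$. For convex $C=-C$, two multipliers decide solvability. The question is then how well (3) measures the size of a solution. Let $\kappa(m,d)$ be the least constant such that, for these sets, (3) always yields a solution of norm at most $\kappa(m,d)\delta$. We prove that

$$\kappa(m,d)=\frac{2d}{m}\qquad\text{for }2\le m\le2\lfloor\sqrt d\rfloor .$$

Beyond this range the improvement stalls: $\kappa(m,d)\sim\sqrt d$ if $2\lceil\sqrt d\rceil\le m=o(d)$. When $d$ is a power of 4, the range of the exact formula cannot be extended by even one multiplier. Along these dimensions,

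$$\kappa(m,d)\sim\frac{\sqrt d}{1+\tau}\qquad\text{if } m\ge2\sqrt d\ \text{ and }\ \frac m{d^{3/2}}\to\tau\in[0,\sqrt2-1].$$

The closest earlier results come from convex geometry. Auerbach's lemma gives $\kappa(2,d)\le d$. Approximating $C$ by one inscribed polytope gives $\kappa(d(d+1),d)\le\sqrt d$ by John's theorem, and $\kappa(8d,d)\le3\sqrt d$ by a lemma of Barvinok [3, Lemma 3.1]. Barvinok also obtains smaller multiples of $\sqrt d$ when the number of vertices is a higher power of $d$. A single polytope gives no bound when $m\le d$, whereas we reach the constant $\sqrt d$ with $m=2\lceil\sqrt d\rceil$.

Brandenberg and König [4] studied the covering of an arbitrary compact set by a homothet of one fixed body. They showed that for $2\le m\le d+1$, the $m$-point subsets determine the least dilation within the sharp factor $d/(m-1)$. Like them, we take Minkowski sums of covers of small subsets. Here the covering sets are the values of an arbitrary convex process.

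Our main tool is a sharp inequality for volume sampling [6] from a John decomposition. Determinants of vectors drawn from such decompositions were studied for another purpose in [8]. Our examples are convex hulls of nearly orthogonal vectors, which also serve as hard instances for polytope approximation in [9]. To obtain exact constants we use the configurations of [5] and a variant of those in [7].

## 2. NOTATIONS AND PRELIMINARIES

All spaces are real. A convex process $T$ from a Banach space $Z$ into $\mathbb R^d$ is a set-valued map whose graph $\operatorname{gr}T$ is a convex cone. It is closed if its graph is closed. Its adjoint is given by

$$s\in T^*(y)\iff\langle y,b\rangle\ge\langle s,z\rangle\quad\text{for all }(z,b)\in\operatorname{gr}T .$$

The cone $S^*$ consists of the functionals that are nonnegative on $S$. Unless stated otherwise, $Z$ is reflexive and $S$ and $T$ are closed.

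We write $h_C(u)=\max_{b\in C}\langle u,b\rangle$ and $t_+=\max(t,0)$. A *symmetric set* means a nonempty compact convex set with $C=-C$. Put

$$\rho(C)=\inf\{\|z\|:z\in S,\ C\subseteq T(z)\},\qquad \rho_m(C)=\sup_{b_1,\dots,b_m\in C}\rho(\{b_1,\dots,b_m\}).$$

By reflexivity, the infimum is attained whenever it is finite.

**Proposition 2.1.** *Let $C\subset\mathbb R^d$ be nonempty and compact, and let $\delta\ge0$. Then (3) holds for all $y_1,\dots,y_m$ and $\lambda$ if and only if $\rho_m(C)\le\delta$.*

**Proof.** Suppose that $\rho_m(C)\le\delta$. Let $\sum s_i+\lambda e\in S^*$, where $s_i\in T^*(y_i)$ and $e\in B^*$. Choose $b_i\in C$ minimizing $\langle y_i,\cdot\rangle$. Choose $z\in S$ with $\|z\|\le\delta$ and all $b_i\in T(z)$. Then

$$\sum\langle y_i,b_i\rangle\ge\sum\langle s_i,z\rangle\ge-\lambda\delta .$$

Conversely, suppose that $\rho(\{b_1,\dots,b_m\})>\delta$ for some $b_i\in C$. The weakly compact convex set

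$$\{((z,b_1),\dots,(z,b_m),z):\|z\|\le\delta\}$$

misses the closed convex cone $(\operatorname{gr}T)^m\times S$. Strict separation gives vectors $y_i$ and functionals $s_i\in T^*(y_i)$, $s\in S^*$ with

$$\sum\langle y_i,b_i\rangle+\delta\Big\|s-\sum s_i\Big\|<0 .$$

Thus (3) fails for $\lambda=\|s-\sum s_i\|$. ∎

Consequently $\kappa(m,d)$ is the best constant in

$$\rho(C)\le\kappa(m,d)\,\rho_m(C),$$

over all $Z,S,T$ and all symmetric sets $C\subset\mathbb R^d$. It is nonincreasing in $m$ and nondecreasing in $d$.

All random points and polytopes below take finitely many values.

**Proposition 2.2.** *Let $P$ be the convex hull of at most $m$ random points of $C$, and suppose that $\mathbb E\,h_P\ge\alpha h_C$ with $\alpha>0$. Suppose that every $m$ points of $C$ lie in some $T(z)$ with $z\in S$ and $\|z\|\le\delta$. Then (2) has a solution of norm at most $\delta/\alpha$. Neither closedness nor reflexivity is needed.*

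**Proof.** Let $P$ take the value $P_l$ with probability $p_l>0$. The values of $T$ are convex, so $P_l\subseteq T(z_l)$ for some $z_l\in S$ with $\|z_l\|\le\delta$. Comparing support functions gives

$$\alpha C\subseteq\sum p_lP_l\subseteq T\Big(\sum p_lz_l\Big).$$

Divide by $\alpha$. ∎

We use two known results.

**John's theorem** (see [2] and [3, Theorem 2.3.1]). Let $C\subset\mathbb R^d$ be a symmetric set with nonempty interior. After a linear change of coordinates, $C$ lies in the Euclidean unit ball and contains finitely many unit vectors $v_j$ such that

$$\sum_jc_jv_jv_j^{\mathsf T}=I\qquad\text{for some }c_j>0. \tag{4}$$

**Kerdock bases** (see [5]). If $d=4^j$ with $j\ge1$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$.

## 3. SHARP BOUNDS FOR THE FARKAS CONDITION

We first explain why we assume symmetry and $m\ge2$.

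**Example 3.1.** Let $T$ be the identity on $S=\mathbb R$, and let $F(x)=[-x,x]$ on $K=\mathbb R^+$. Then $F(K)\subseteq T(S)$ and $\rho_1(F(1))=1$, but no value of $T$ contains $F(1)$. Hence $\kappa(1,d)=\infty$.

Next fix $m$. Let $\Delta_0,\dots,\Delta_m$ be the facets of an $m$-simplex in $S=Z=\mathbb R^m$, and put $b_i=(i,i^2,1)\in\mathbb R^3$. Let $\operatorname{gr}T$ be the polyhedral cone generated by the sets $\Delta_i\times\{b_i\}$. Each $b_i$ is a vertex of the polygon $C=\operatorname{conv}\{b_0,\dots,b_m\}$. Hence $b_i\in T(z)$ if and only if $z\in\Delta_i$.

Any $m$ of the facets meet, so (3) holds for $\{b_0,\dots,b_m\}$ with some $\delta$. It therefore holds for $C$. But the $m+1$ facets have no common point, so (2) has no solution.

We turn to upper bounds. Given unit vectors satisfying (4), choose $V_1,\dots,V_d$ successively. Conditionally on $V_1,\dots,V_k$, select the index $j$ with probability

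$$\frac{c_j\operatorname{dist}(v_j,\operatorname{span}\{V_1,\dots,V_k\})^2}{d-k},$$

and put $V_{k+1}=v_j$. These probabilities sum to 1 by (4).

**Theorem 3.1.** (Sampling inequality). *For $d\ge2$, $1\le k\le d$ and every unit vector $u$,*

$$\mathbb E\max_{i\le k}|\langle u,V_i\rangle|\ \ge\ \min\Big(\frac kd,\frac1{\sqrt d}\Big).$$

**Proof.** Denote the maximum by $X$. Put $r=\min(k,\sqrt d)$ and $\xi_j=|\langle u,v_j\rangle|$. By (4), $\sum c_j=d$ and $\sum c_j\xi_j^2=1$. For $0\le t\le1$ define

$$Q_t=\sum_{\xi_j\le t}c_jv_jv_j^{\mathsf T},\qquad f(t)=\sum_{\xi_j\le t}c_j\xi_j^2,\qquad w(t)=\sum_{\xi_j\le t}\frac{c_j(1-\xi_j^2)}{d-1}.$$

*Step 1: the distribution of $X$.* The first $k$ selected indices form a given $k$-element set $J$ with probability

$$\binom dk^{-1}\det\big(\sqrt{c_ic_j}\,\langle v_i,v_j\rangle\big)_{i,j\in J}.$$

By the Cauchy–Binet formula, $\binom dk\mathbb P(X\le t)$ is therefore the sum of the principal $k\times k$ minors of $Q_t$.

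Use an orthonormal basis whose first vector is $u$. The first diagonal entry of $Q_t$ is $f=f(t)$, and the other diagonal entries have mean $w=w(t)$. Hadamard's inequality bounds each principal minor by the product of its diagonal entries. Maclaurin's inequality then gives

$$\mathbb P(X\le t)\le\frac{\binom{d-1}kw^k+\binom{d-1}{k-1}fw^{k-1}}{\binom dk}=w^{k-1}\Big(w-\frac kd(w-f)\Big). \tag{5}$$

We have $0\le f\le w\le1$. To see the middle inequality, write

$$(d-1)(w-f)=\sum_{\xi_j\le t}c_j(1-d\xi_j^2).$$

If $t\le d^{-1/2}$, all terms are nonnegative. Otherwise the omitted terms are negative, and the sum over all $j$ is zero.

We may thus replace $k$ by $r$ on the right of (5). This yields

$$\mathbb P(X\le t)\le\Big(1-\frac rd\Big)w^r+\frac rdf.$$

Integrating, we obtain

$$\mathbb EX\ge\frac rd+\frac1d\Big[(d-r)\int_0^1(1-w^r)\,dt-r\int_0^1f\,dt\Big]. \tag{6}$$

*Step 2: the bracket in (6) is nonnegative.* Let $\eta$ be a random variable with distribution function $w$. Then $\eta<1$ almost surely, and

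$$\mathbb E\frac{\eta^2}{1-\eta^2}=\frac1{d-1}\sum_{\xi_j<1}c_j\xi_j^2\le\frac1{d-1}. \tag{7}$$

Moreover,

$$\int_0^1f\,dt=\sum_jc_j\xi_j^2(1-\xi_j)=(d-1)\,\mathbb E\frac{\eta^2}{1+\eta}=(d-1)\int_0^1\mathbb E\Big[\frac\eta{1+\eta}\mathbf 1_{\eta>t}\Big]dt. \tag{8}$$

We compare the integrands for each $t$. Put $p=1-w(t)$. If $p=0$, both vanish. Otherwise let

$$\sigma=\sqrt{1+(d-1)p}\le\sqrt d,\qquad\bar\eta=\mathbb E[\eta\mid\eta>t].$$

By (7) and the convexity of $x^2/(1-x^2)$ on $[0,1)$,

$$\frac{\bar\eta^2}{1-\bar\eta^2}\le\frac1{(d-1)p}=\frac1{\sigma^2-1}.$$

Hence $\bar\eta\le1/\sigma$. Since $x/(1+x)$ is concave and increasing,

$$\mathbb E\Big[\frac\eta{1+\eta}\mathbf 1_{\eta>t}\Big]\le\frac p{1+\sigma}. \tag{9}$$

Also $(1-p)^{r-1}\le e^{-(r-1)p}\le(1+(r-1)p)^{-1}$, so

$$1-w^r\ge\frac{rp}{1+(r-1)p}. \tag{10}$$

By (8)–(10), it suffices to show that

$$(d-r)(1+\sigma)\ge(d-1)(1+(r-1)p).$$

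The right side equals $d-r+(r-1)\sigma^2$, so the inequality reduces to $(r-1)\sigma\le d-r$. This holds because

$$(r-1)\sigma\le(\sqrt d-1)\sqrt d=d-\sqrt d\le d-r.\qquad∎$$

**Remark 3.1.** The bound is attained for every $k$ and $d$. Let the $v_j$ be the coordinate vectors. The expectation equals $k/d$ for $u=e_1$, and it equals $d^{-1/2}$ for $u=d^{-1/2}(1,\dots,1)$.

**Corollary 3.1.** *Every symmetric set $C\subset\mathbb R^d$ contains a random sequence $V_1,V_2,\dots$ such that*

$$\mathbb E\max_{i\le k}|\langle u,V_i\rangle|\ge\min\Big(\frac kd,\frac1{\sqrt d}\Big)h_C(u)\qquad\text{for all }k\ge1,\ u\in\mathbb R^d.$$

**Proof.** The coefficient is nonincreasing in $d$, so we may work in the span of $C$. Dimensions 0 and 1 are immediate. Otherwise use John's coordinates, in which $h_C(u)\le\|u\|_2$, and apply Theorem 3.1. Put $V_k=V_d$ for $k>d$. ∎

The next construction supplies all our lower bounds for $m\ge2$.

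**Theorem 3.2.** (Polyhedral examples). *Suppose that $\mathbb R^d$ contains $n$ unit vectors whose pairwise inner products have modulus at most $\varepsilon$, where $0\le\varepsilon<1$. Then there are a polyhedral convex process $T$, an orthant $S$ and a symmetric polytope $C\subset\mathbb R^d$ such that*

$$\rho(C)=1,\qquad\rho_m(C)\le\varepsilon+(1-\varepsilon)\frac m{2n}\quad\text{for all }m.$$

**Proof.** Let $a_1,\dots,a_{2n}$ be the given vectors and their negatives, and let $C$ be their convex hull. Give $Z=\mathbb R^{2n}$ the norm $\|z\|=\frac1{2n}\sum|z_j|$. Let $S$ be the nonnegative orthant, and put

$$T(z)=\{b\in\mathbb R^d:\langle a_j,b\rangle\le z_j,\ j=1,\dots,2n\}.$$

Then $C\subseteq T(z)$ exactly when all $z_j\ge1$. Thus $\rho(C)=1$.

The convex function $b\mapsto\sum_j(\langle a_j,b\rangle-\varepsilon)_+$ equals $1-\varepsilon$ at each $a_l$. It is therefore at most $1-\varepsilon$ on $C$. Given $b_1,\dots,b_m\in C$, set

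$$z_j=\varepsilon+\sum_{i=1}^m(\langle a_j,b_i\rangle-\varepsilon)_+ .$$

Then $z\in S$, every $b_i$ lies in $T(z)$, and $\|z\|\le\varepsilon+(1-\varepsilon)m/(2n)$. ∎

**Remark 3.2.** In these examples $T(S)=\mathbb R^d$, and the norm agrees with a linear functional on $S$. Both the closedness hypothesis of [12, Theorem 3.1] and the compactness hypothesis of [12, Theorem 3.3] hold. Adding either hypothesis would not remove the lower bounds.

**Theorem 3.3.** (The exact constant).

*(i) If $2\le m\le2\lfloor\sqrt d\rfloor$, then $\kappa(m,d)=2d/m$.*

*(ii) If $m\ge2\lceil\sqrt d\rceil$, then $\kappa(m,d)\le\sqrt d$.*

*(iii) If $d=4^j$ with $j\ge1$, and $m>2\sqrt d$, then $\kappa(m,d)>2d/m$.*

**Proof.** Take the sequence of Corollary 3.1, and write $X_k=\max_{i\le k}|\langle u,V_i\rangle|$. For $m=2k$, let

$$P=\operatorname{conv}\{\pm V_1,\dots,\pm V_k\},$$

so that $h_P(u)=X_k$. For $m=2k+1\ge3$, add one of the two points $\pm V_{k+1}$, with an independent fair choice of sign. Then

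$$\mathbb Eh_P(u)=\tfrac12(\mathbb EX_k+\mathbb EX_{k+1}).$$

In both cases, $\mathbb Eh_P\ge\frac m{2d}h_C$ in the range (i), and $\mathbb Eh_P\ge d^{-1/2}h_C$ in the range (ii). Proposition 2.2 gives the upper bounds.

Theorem 3.2, applied to an orthonormal basis with $\varepsilon=0$, gives $\kappa(m,d)\ge2d/m$. This proves (i) and (ii).

For (iii), apply Theorem 3.2 to the $n=d(d+2)/2$ vectors of the Kerdock bases. We obtain

$$\frac1{\kappa(m,d)}\le\frac1{\sqrt d}+\Big(1-\frac1{\sqrt d}\Big)\frac m{d(d+2)}. \tag{11}$$

The right side is less than $m/(2d)$ exactly when

$$m\Big(d+\frac2{\sqrt d}\Big)-2\sqrt d\,(d+2)>0 .$$

This expression increases with $m$. At $m=2\sqrt d+1$ it equals $(\sqrt d-2)^2+2/\sqrt d$, which is positive. ∎

The case $m=2$ settles solvability in the sense described in the introduction of [12], provided that $F$ has symmetric values.

**Corollary 3.2.** *Suppose that $F(x)\subset\mathbb R^d$ is a symmetric set for each $x\in K$. Then $F(x)\subseteq T(z)$ has a solution $z\in S$ for every $x\in K$ if and only if, for every $x\in K$, condition (3) holds with $m=2$, $C=F(x)$ and some $\delta\ge0$.*

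We now describe what happens after the exact formula ends. Below, $m$ depends on $d$, and $d\to\infty$.

**Theorem 3.4.** (The plateau and its end).

*(i) If $2\lceil\sqrt d\rceil\le m=o(d)$, then $\kappa(m,d)\sim\sqrt d$.*

*(ii) If $m/d^{3/2}\to\tau\in(0,\infty)$, then*

$$\limsup\frac{\kappa(m,d)}{\sqrt d}\le\frac1{\min(1+\tau,\sqrt2)}.$$

*(iii) If $d$ runs through powers of 4, $m\ge2\sqrt d$ and $m/d^{3/2}\to\tau\in[0,\sqrt2-1]$, then $\kappa(m,d)\sim\sqrt d/(1+\tau)$.*

**Proof.** (i) The upper bound is Theorem 3.3(ii). Let $q$ be the largest prime with $q\le\sqrt d$ and $q\equiv3\pmod4$. The prime number theorem for arithmetic progressions gives $q\sim\sqrt d$.

Let $\chi$ be the quadratic character of $\mathbb F_q$. Put $s(0)=1$, and $s(x)=\chi(x)$ for $x\ne0$. For $a\ne0$,

$$\sum_xs(x)s(x+a)=-1+\chi(a)+\chi(-a)=-1 .$$

For $(a,b,c)\in\mathbb F_q^3$, define a unit vector with coordinates indexed by $\mathbb F_q^2$. Its entry at $(x,bx+c)$ is $s(x+a)/\sqrt q$, and its other entries vanish.

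Distinct vectors supported on the same line have inner product $-1/q$. Different lines share at most one point, so the remaining inner products have modulus at most $1/q$. Theorem 3.2 gives

$$\frac1{\kappa(m,d)}\le\frac1q+\frac m{2q^3}=\frac{1+o(1)}{\sqrt d}.$$

(ii) This is proved in the Appendix.

(iii) Inequality (11) gives $1/\kappa(m,d)\le(1+\tau+o(1))/\sqrt d$. The opposite estimate follows from (ii) if $\tau>0$, and from Theorem 3.3(ii) if $\tau=0$. ∎

## 4. APPLICATIONS

### 4.1. Constrained controllability

Consider the system of [12, Section 4.2] with state space $\mathbb R^d$, and let the control set depend on a design parameter $z\in S$:

$$x(l+1)=A(l)x(l)+B(l)u(l),\qquad u(l)\in\Omega(z). \tag{12}$$

Here $\Omega$ is a convex process from $Z$ into the control space, and $\|z\|$ is the cost of the design. For example, $z$ may list the capacities of the actuators.

Fix a horizon $N$ and a convex target cone $M$. Say that $z$ *serves* an initial state if some admissible controls bring that state into $M$ at time $N$. The controls may depend on the state. In this subsection we assume neither closedness nor reflexivity.

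**Theorem 4.1.** *Let $C$ be a symmetric set of initial states, and let $2\le m\le2\lfloor\sqrt d\rfloor$. Suppose that every $m$ states in $C$ are served by a common design of cost at most $\delta$. Then one design of cost at most $2d\delta/m$ serves all of $C$. The constant is best possible, even for $N=1$ and box constraints.*

**Proof.** Let $T(z)$ be the set of states served by $z$. By linearity of (12), $T$ is a convex process. Apply Proposition 2.2 with the random polytope from the proof of Theorem 3.3.

For sharpness take $A(0)=I$, $B(0)=-I$, $N=1$ and $M=\{0\}$. Then $T=\Omega$. The process that Theorem 3.2 associates with the coordinate basis has boxes as its values. ∎

The same choice $T=\Omega$ realizes every example of Theorem 3.2 as a control system. So the lower bounds in Theorems 3.3 and 3.4 also hold for this design problem.

### 4.2. Computing 1-summing norms with few vectors

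For a bounded operator $L$ between Banach spaces, put

$$\pi_1^{(k)}(L)=\sup\Big\{\sum_{i=1}^k\|Lx_i\|:\Big\|\sum_{i=1}^k\pm x_i\Big\|\le1\text{ for all signs}\Big\},\qquad\pi_1(L)=\sup_k\pi_1^{(k)}(L).$$

Szarek [14] and Johnson and Schechtman [10] studied how many vectors determine summing norms up to a constant. Corollary 3.1 gives the exact loss when the number of vectors is small.

**Theorem 4.2.** *If $L$ has rank at most $d$ and $1\le k\le\sqrt d$, then*

$$\pi_1(L)\le\frac dk\,\pi_1^{(k)}(L).$$

*Equality holds for the identity of $\ell_\infty^d$.*

**Proof.** Suppose that all signed sums of $x_1,\dots,x_n$ have norm at most 1. Apply Corollary 3.1 to the dual unit ball of the range of $L$, and sum over $u=Lx_j$. Some realization $v_1,\dots,v_k$ satisfies

$$\sum_j\max_{i\le k}|\langle v_i,Lx_j\rangle|\ge\frac kd\sum_j\|Lx_j\|.$$

Assign each $j$ to one index $i$ attaining the maximum. Let $x_i'$ be the sum of the vectors $\pm x_j$ assigned to $i$, with signs chosen so that $\langle v_i,\pm Lx_j\rangle\ge0$. All signed sums of the $x_i'$ have norm at most 1, and $\sum_i\|Lx_i'\|$ is at least the left side above. This proves the inequality.

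For the identity of $\ell_\infty^d$, the coordinate basis gives $\pi_1\ge d$. Also $\pi_1^{(k)}\le k$, since each admissible $x_i$ has norm at most 1. ∎

## 5. CONCLUSIONS

For symmetric sets, the worst-case accuracy of the Farkas condition (3) is exactly $2d/m$ when $2\le m\le2\lfloor\sqrt d\rfloor$. In dimensions $d=4^j$ this range is optimal, and further multipliers bring no first-order gain until their number has order $d^{3/2}$.

For arbitrary $d$ we have proved the plateau only for $m=o(d)$. We have not determined the asymptotic constant for $\tau>\sqrt2-1$.

## APPENDIX

We prove Theorem 3.4(ii). Put

$$\psi(t)=t^2\Big(t^2-\frac1d\Big),\qquad\beta_d=\frac{(1-1/d)^2}{d(d+1)/2+1}=\frac{2+o(1)}{d^2}.$$

The following lemma uses the trace and rank argument for entrywise powers of a matrix, as in [1, 15].

**Lemma A.1.** *Let $C\ne\{0\}$ be a symmetric set in $\mathbb R^d$, and let $\beta<\beta_d$. There is a random point $W\in C$ such that $\mathbb E\psi(\langle u,W\rangle)\ge\beta$ whenever $h_C(u)=1$.*

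**Proof.** It suffices to treat $u$ in the compact set $\Sigma=\{u\in\operatorname{span}C:h_C(u)=1\}$. Let $\nu$ be a probability measure on $\Sigma$ with finitely many atoms $u_i$, of masses $\nu_i$. Choose $b_i\in C$ with $\langle u_i,b_i\rangle=1$, and put $g_{ij}=\langle u_i,b_j\rangle$.

Every real square matrix $G$ satisfies $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum G_{ij}^2$. The matrices

$$\big(\sqrt{\nu_i\nu_j}\,g_{ij}\big)\qquad\text{and}\qquad\big(\sqrt{\nu_i\nu_j}\,(g_{ij}^2-1/d)\big)$$

have traces $1$ and $1-1/d$. Their ranks are at most $d$ and $d(d+1)/2+1$. Hence

$$\sum\nu_i\nu_jg_{ij}^2\ge\frac1d,\qquad\sum\nu_i\nu_j\Big(g_{ij}^2-\frac1d\Big)^2\ge\beta_d.$$

Since $\psi(t)=(t^2-1/d)^2+(t^2-1/d)/d$, we get $\sum\nu_i\nu_j\psi(g_{ij})\ge\beta_d$. In particular,

$$\max_{b\in C}\int\psi(\langle u,b\rangle)\,d\nu(u)\ge\beta_d. \tag{13}$$

By uniform continuity on $\Sigma\times C$, inequality (13) extends to every Borel probability measure on $\Sigma$.

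In the space of continuous functions on $\Sigma$, consider the convex hull of the functions $\psi(\langle\cdot,b\rangle)$, $b\in C$. Suppose that it misses the open convex set of functions everywhere greater than $\beta$. Separation then gives a probability measure for which the left side of (13) is at most $\beta$, a contradiction. So some finite convex combination exceeds $\beta$ everywhere. Its coefficients define $W$. ∎

**Proof of Theorem 3.4(ii).** We may assume that $C\ne\{0\}$. Put

$$\varepsilon=d^{-1/2},\qquad k=\lfloor m/2\rfloor-\lceil\sqrt d\rceil=(\tau/2+o(1))d^{3/2}.$$

Take $V_1,\dots,V_{\lceil\sqrt d\rceil}$ from Corollary 3.1. Independently of these, take independent copies $W_1,\dots,W_k$ of the point in Lemma A.1, with $\beta=(1-1/d)\beta_d$. Let $P$ be the convex hull of all these points and their negatives. It has at most $m$ vertices.

Fix $u$ with $h_C(u)=1$. All error terms below are uniform in $C$ and $u$. Let $\xi=|\langle u,W\rangle|\in[0,1]$ and $p(t)=\mathbb P(\xi>t)$. Applying Jensen's inequality to $\max_i|\langle u,V_i\rangle|$, whose mean is at least $\varepsilon$, gives

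$$\mathbb Eh_P(u)\ge\mathbb E\max\big(\varepsilon,|\langle u,W_1\rangle|,\dots,|\langle u,W_k\rangle|\big)\ge J:=\varepsilon+\int_\varepsilon^1\big(1-e^{-kp(t)}\big)\,dt.$$

By Proposition 2.2, it suffices to prove that

$$J/\varepsilon\ge\min(1+\tau,\sqrt2)-o(1). \tag{14}$$

We may therefore assume that $J\le\sqrt2\,\varepsilon$. Define

$$t_1=\min\{t\ge\varepsilon:p(t)\le d^{-5/4}\},\qquad t_2=\min\{t\ge\varepsilon:p(t)\le d^{-7/4}\}.$$

Then $\varepsilon\le t_1\le t_2\le1$. On $[\varepsilon,t_2)$, the integrand in $J$ is at least $cd^{-1/4}$ for large $d$, where $c>0$ depends only on $\tau$. Our assumption on $J$ thus forces $t_2=O(d^{-1/4})$.

The integrand is $1-o(1)$ on $[\varepsilon,t_1)$. On $[t_2,1]$ it is at least $(1-o(1))kp(t)$. Put

$$x=t_1/\varepsilon\ge1,\qquad y=d^2\int_{t_2}^1p(t)\,dt=d^2\,\mathbb E(\xi-t_2)_+ .$$

We obtain

$$J/\varepsilon\ge(1-o(1))\Big(x+\frac\tau2y\Big). \tag{15}$$

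In particular, $x$ and $y$ are bounded.

The function $\psi$ is nonpositive on $[0,\varepsilon]$, and is nonnegative and increasing on $[\varepsilon,1]$. It is also bounded above by the convex function $t^4$. Therefore

$$\psi(\xi)\le\psi(t_1)+t_2^4\,\mathbf 1_{\xi>t_1}+\frac{(\xi-t_2)_+}{1-t_2}.$$

Take expectations and multiply by $d^2$. The first term gives $x^4-x^2$. The second gives at most $d^2t_2^4d^{-5/4}=O(d^{-1/4})$, and the third gives $y+o(1)$. Lemma A.1 now yields

$$y\ge2+x^2-x^4-o(1). \tag{16}$$

If $x\ge\sqrt2$, then (14) follows from (15). Otherwise (15) and (16) give

$$J/\varepsilon\ge x+\frac\tau2(2+x^2-x^4)-o(1).$$

The function $x+\frac\tau2(2+x^2-x^4)$ is concave on $[1,\sqrt2]$, with endpoint values $1+\tau$ and $\sqrt2$. This proves (14). ∎
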